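\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}

\title{A short convergence proof for an iterative\\ square-root Lasso algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SQRT-ISTA is a soft-thresholding iteration for linear inverse problems in which the threshold is proportional to the current residual. Using the Kurdyka--{\L}ojasiewicz inequality, Boccacci, De Mol and Loris proved that in finite dimension it converges for every stepsize $0<\tau<2/\|A\|^2$, and that the limit minimises the square-root Lasso cost function whenever its residual is nonzero. We obtain this theorem by making three substitutions in one elementary inequality. The only tools are the Cauchy--Schwarz inequality and the Bolzano--Weierstrass theorem. The argument also covers the group square-root Lasso and, with one more step, gives norm convergence in infinite-dimensional Hilbert spaces.
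\end{abstract}

\section{Introduction}
\label{intro}

Let $A:\mathcal F\to\mathcal G$ be a bounded linear operator between real Hilbert spaces, and suppose that an object $f$ is to be recovered from noisy data $g\approx Af$. If few of the coefficients $f_\gamma=(f,\varphi_\gamma)$ in an orthonormal basis $\{\varphi_\gamma\}$ are expected to be nonzero, one may estimate $f$ by minimising
\begin{equation}\label{phi}
\Phi_\mu(f)=\|Af-g\|+\mu\|f\|_1,\qquad \|f\|_1=\sum_\gamma|f_\gamma|,
\end{equation}
with $\mu>0$. This is the ``square-root Lasso'' of Belloni et al.\ \cite{Belloni}. It differs from the Lasso \cite{Tibshirani} in that the residual $\|Af-g\|$ is not squared. The problem thereby becomes scale invariant, but its data term is no longer differentiable where $Af=g$.

A classical method for the Lasso is the Iterative Soft-Thresholding Algorithm (ISTA) \cite{DDD}. Its counterpart for \eqref{phi}, named SQRT-ISTA by Boccacci, De Mol and Loris \cite{BDL}, starts from any $f_0$ and reads
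\begin{equation}\label{iter}
\sigma_k=\|Af_k-g\|,\qquad
f_{k+1}=S_{2\tau\mu\sigma_k}\bigl(f_k+\tau A^*(g-Af_k)\bigr),\qquad k=0,1,\dots
\end{equation}
Here $\tau>0$ is a stepsize, and $S_t$ applies to each coefficient the function
\begin{equation}\label{soft}
S_t(x)=\sign(x)\max\{0,|x|-t/2\}.
\end{equation}
A version for groups of variables had appeared in \cite{Bunea}, with a convergence argument shown in \cite[Remark 4]{BDL} to be flawed.

The main result of \cite{BDL}, Theorem 1 there, concerns $\mathcal F=\mathbb R^d$ and $0<\tau<2/\|A\|^2$. It states that the iterates always converge, and that their limit minimises \eqref{phi} if $\lim_k\sigma_k>0$. Its proof follows the scheme of \cite{Bolte}. It combines a descent estimate, Ostrowski's theorem on limit sets, a bound on $\sigma_{k+1}/\sigma_k$, a bound on the subgradients of $\Phi_\mu$, and the uniformised Kurdyka--{\L}ojasiewicz (KL) inequality for semi-algebraic functions. We know of no other proof for this range of stepsizes. For $\tau\le1/\|A\|^2$, it is pointed out in \cite[Remark 3]{BDL} that KL can be avoided, because an inequality obtained there in the study of the convergence rate makes the distance to a limit point nonincreasing. This monotonicity is false for larger stepsizes (see Remark \ref{nofejer} below).

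Our observation is that the same inequality nevertheless gives the whole theorem, including the descent estimate and the optimality of the limit, and that it follows in a few lines from \eqref{soft}. The squared distance to a limit point may increase, but only by summable amounts. This ``quasi-Fej\'er'' property is a well-established tool, which goes back to Ermol'ev \cite{Ermolev}. It has been combined with descent estimates for gradient methods \cite{Burachik,Iusem} and for forward--backward splitting \cite{BelloCruz,Salzo}, and Salzo \cite{Salzo} formulates the combination as an abstract principle. The forward--backward theorems of these papers assume a differentiable data term, with steps that come from a line search or stay away from zero. They therefore do not cover \eqref{iter} as stated. We borrow their idea but use none of their results, nor any result of \cite{BDL}.

Section \ref{simple} contains the complete proof, which consists of Lemma \ref{basic} and the three steps of Theorem \ref{main}, followed by a convergence rate. Section \ref{group} treats weights and groups of variables, and removes the restriction to finite dimension. Section \ref{conclusion} comments on the scope of the argument.

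\section{A simple convergence proof for SQRT-ISTA}
\label{simple}

In this section $\mathcal F=\mathbb R^d$. Throughout the paper we write
\[
r_k=Af_k-g,\qquad \delta_k=f_{k+1}-f_k,\qquad c=1-\tfrac12\tau\|A\|^2 .
\]
Thus $\sigma_k=\|r_k\|$ and $r_{k+1}-r_k=A\delta_k$, and the condition $\tau<2/\|A\|^2$ means $c>0$.

\subsection{Derivation of the basic inequality}

We compare the new iterate with an arbitrary test vector $f$.

\begin{lemma}\label{basic}
For every $k$ and every $f\in\mathcal F$,
\begin{equation}\label{key}
\tau\sigma_k\bigl[\Phi_\mu(f_{k+1})-\Phi_\mu(f)\bigr]+c\,\|\delta_k\|^2\le(\delta_k,f-f_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $v=(f_k-\tau A^*r_k)-f_{k+1}=-\delta_k-\tau A^*r_k$ be the vector removed by the thresholding. By \eqref{soft}, $|v_\gamma|\le\tau\mu\sigma_k$ for all $\gamma$, and $v_\gamma=\tau\mu\sigma_k\sign((f_{k+1})_\gamma)$ whenever $(f_{k+1})_\gamma\ne0$. Hence
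\begin{equation}\label{v}
(v,f_{k+1})=\tau\mu\sigma_k\|f_{k+1}\|_1,\qquad (v,f)\le\tau\mu\sigma_k\|f\|_1 .
\end{equation}
Subtracting, and setting $r=Af-g$, we get
\[
\tau\mu\sigma_k\bigl(\|f_{k+1}\|_1-\|f\|_1\bigr)
\le(\delta_k,f-f_k)-\|\delta_k\|^2+\tau(r_k,r)-\tau(r_k,r_{k+1}).
\]
Now $(r_k,r)\le\sigma_k\|r\|$, while
\[
(r_k,r_{k+1})=\tfrac12\bigl(\sigma_k^2+\sigma_{k+1}^2-\|A\delta_k\|^2\bigr)
\ge\sigma_k\sigma_{k+1}-\tfrac12\|A\|^2\|\delta_k\|^2 .
\]
Inserting these two bounds gives \eqref{key}.
\end{proof}

\begin{remark}
Inequality \eqref{key} is a rearrangement of the one derived, after the convergence theorem, in the proof of \cite[Proposition 10]{BDL}. It is the analogue for \eqref{iter} of the usual proximal-gradient inequality \cite[Lemma 2.3]{BT}.
\end{remark}

\subsection{Convergence properties}

We can already prove the theorem of Boccacci, De Mol and Loris.

\begin{theorem}\label{main}
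Let $0<\tau<2/\|A\|^2$. For every $f_0\in\mathbb R^d$, the pairs $(f_k,\sigma_k)$ generated by \eqref{iter} have a limit $(f_*,\sigma_*)$. If $\sigma_*>0$, then $f_*$ minimises $\Phi_\mu$.
\end{theorem}

\begin{proof}
We use \eqref{key} three times.

\emph{Step 1: $f$ is the current iterate.} For $f=f_k$ we obtain
\begin{equation}\label{descent}
c\,\|\delta_k\|^2\le\tau\sigma_k\bigl[\Phi_\mu(f_k)-\Phi_\mu(f_{k+1})\bigr].
\end{equation}
So $\Phi_\mu(f_k)$ is nonincreasing (if $\sigma_k=0$, then \eqref{descent} forces $f_{k+1}=f_k$). In particular $\sigma_k+\mu\|f_k\|_1\le\Phi_\mu(f_0)$. Bounding $\sigma_k$ by $\Phi_\mu(f_0)$ in \eqref{descent} and summing, we find
\begin{equation}\label{sum}
\sum_{k\ge0}\|\delta_k\|^2\le\frac{\tau}{c}\,\Phi_\mu(f_0)^2<\infty .
\end{equation}

\emph{Step 2: $f$ is a limit point.} Being bounded, $\{f_k\}$ has a subsequence converging to some $f_*$. By continuity and monotonicity, $\Phi_\mu(f_*)\le\Phi_\mu(f_{k+1})$ for all $k$. Hence \eqref{key} gives $(\delta_k,f_*-f_k)\ge0$, that is,
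\[
\|f_{k+1}-f_*\|^2\le\|f_k-f_*\|^2+\|\delta_k\|^2 .
\]
In other words, the sequence
\begin{equation}\label{energy}
E_k=\|f_k-f_*\|^2+\sum_{i\ge k}\|\delta_i\|^2
\end{equation}
is nonincreasing. By \eqref{sum} it tends to zero along the subsequence, so it tends to zero. Therefore $f_k\to f_*$ and $\sigma_k\to\sigma_*=\|Af_*-g\|$.

\emph{Step 3: $f$ is arbitrary.} Letting $k\to\infty$ in \eqref{key} yields $\sigma_*[\Phi_\mu(f_*)-\Phi_\mu(f)]\le0$ for every $f$. If $\sigma_*>0$, this says that $f_*$ is a minimiser.
\end{proof}

\begin{remark}\label{nofejer}
The tail sum in \eqref{energy} cannot be dropped when $\tau>1/\|A\|^2$. Take $d=1$, $A=1$, $g=1$, $1<\tau<2$ and $2/\tau-1<\mu<1$. The point $1$ is both the only minimiser and the only point with zero residual, so $f_*=1$. For $f_0=1+\varepsilon$ with $\varepsilon>0$ small, one finds $f_1=1-(\tau+\tau\mu-1)\varepsilon$, which is farther from $f_*$ than $f_0$ is.
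\end{remark}

Summing \eqref{key}, instead of passing to the limit, gives a rate for the cost function.

\begin{proposition}\label{rate}
Let $0<\tau<2/\|A\|^2$ and $B=\max\{0,1-2c\}\,\tau\,\Phi_\mu(f_0)^2/c$. For every $f\in\mathcal F$ and $k\ge1$,
\begin{equation}\label{rateeq}
2\tau\,(\sigma_0+\dots+\sigma_{k-1})\bigl[\Phi_\mu(f_k)-\Phi_\mu(f)\bigr]\le\|f_0-f\|^2+B .
\end{equation}
\end{proposition}

\begin{proof}
For $i<k$ we have $\Phi_\mu(f_k)\le\Phi_\mu(f_{i+1})$ and $2(\delta_i,f-f_i)=\|f_i-f\|^2-\|f_{i+1}-f\|^2+\|\delta_i\|^2$. Thus \eqref{key} implies
\[
2\tau\sigma_i\bigl[\Phi_\mu(f_k)-\Phi_\mu(f)\bigr]\le\|f_i-f\|^2-\|f_{i+1}-f\|^2+(1-2c)\|\delta_i\|^2 .
\]
Sum over $i<k$ and use \eqref{sum}.
\end{proof}

If the residuals are bounded away from zero, \eqref{rateeq} is a rate of order $1/k$ for all admissible stepsizes. For $\tau\le1/\|A\|^2$ we have $B=0$ and recover \cite[Proposition 10]{BDL}.

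\section{Extension to the group square-root Lasso and to infinite dimension}
\label{group}

Let $\mathcal F$ now be a real Hilbert space of any dimension. We partition the basis into finite groups, indexed by $j$, and denote by $f^{(j)}$ the projection of $f$ on the span of the $j$th group. Given weights $w_j\ge w>0$, we set
\[
\Phi^{\rm G}_\mu(f)=\|Af-g\|+\mu P(f),\qquad P(f)=\sum_jw_j\|f^{(j)}\|\in[0,\infty].
\]
Note that $w\|f\|\le P(f)$. The iteration becomes
\begin{equation}\label{iterG}
f_{k+1}^{(j)}=S^{\rm G}_{2\tau\mu\sigma_kw_j}\bigl([f_k-\tau A^*r_k]^{(j)}\bigr),\qquad
S^{\rm G}_t(x)=\max\{0,\|x\|-t/2\}\,\frac{x}{\|x\|},
\end{equation}
with $S^{\rm G}_t(0)=0$ and $\sigma_k=\|r_k\|$ as before. Groups of size one with unit weights give back \eqref{phi} and \eqref{iter}. The penalty entered the proof of Lemma \ref{basic} only through \eqref{v}, which has the following counterpart.

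\begin{lemma}\label{block}
Let $h\in\mathcal F$ and $t>0$. Define $u$ by $u^{(j)}=S^{\rm G}_{2tw_j}(h^{(j)})$ and put $v=h-u$. Then $(v,u)=tP(u)$ and $(v,f)\le tP(f)$ for all $f\in\mathcal F$. In particular $P(u)<\infty$.
\end{lemma}

\begin{proof}
We have $u\in\mathcal F$ because $\|u^{(j)}\|\le\|h^{(j)}\|$. If $\|h^{(j)}\|\le tw_j$, then $u^{(j)}=0$ and $v^{(j)}=h^{(j)}$. Otherwise $v^{(j)}=tw_ju^{(j)}/\|u^{(j)}\|$. In both cases $(v^{(j)},u^{(j)})=tw_j\|u^{(j)}\|$ and $(v^{(j)},f^{(j)})\le tw_j\|f^{(j)}\|$. Sum over $j$.
\end{proof}

In finite dimension the proof of Theorem \ref{main} now applies word for word, and gives \cite[Theorem 2]{BDL}. In infinite dimension we need a replacement for the Bolzano--Weierstrass theorem. We distinguish two cases according to whether $\sum_k\sigma_k$ is finite, as is done with the steps of the proximal point algorithm (cf.\ \cite{Guler}). We also use a standard passage from weak to norm convergence for $\ell^1$ penalties (cf.\ \cite{Grasmair}), which we write out.

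\begin{theorem}\label{hilbert}
Let $0<\tau<2/\|A\|^2$. For every $f_0\in\mathcal F$, the iterates \eqref{iterG} converge in norm. Their limit minimises $\Phi^{\rm G}_\mu$ if $\sum_k\sigma_k=\infty$, and so in particular if $\lim_k\sigma_k>0$.
\end{theorem}

\begin{proof}
If some $\sigma_k$ vanishes, the sequence is constant from then on and there is nothing to prove. Otherwise Lemma \ref{block} applies at each step with $t=\tau\mu\sigma_k$. After discarding $f_0$, we may then assume that all iterates have finite cost. The proofs of \eqref{key}, \eqref{descent}, \eqref{sum} and \eqref{rateeq} did not use the dimension, so these relations hold for $\Phi^{\rm G}_\mu$ and all $f$ with $P(f)<\infty$.

Suppose first that $\sum_k\sigma_k<\infty$. By \eqref{descent} and the inequality $2\sqrt{ab}\le a+b$,
\[
2\|\delta_k\|\le\frac{\tau}{c}\,\sigma_k+\Phi^{\rm G}_\mu(f_k)-\Phi^{\rm G}_\mu(f_{k+1}).
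\]
Hence $\sum_k\|\delta_k\|<\infty$, and $\{f_k\}$ converges in norm.

Suppose next that $\sum_k\sigma_k=\infty$. By \eqref{rateeq}, $\Phi^{\rm G}_\mu(f_k)$ decreases to $m=\inf\Phi^{\rm G}_\mu$. Since $\mu w\|f_k\|\le\Phi^{\rm G}_\mu(f_0)$, a subsequence $u_n=f_{k_n}$ converges weakly to some $f_*$. Then $\|Af_*-g\|\le\liminf_n\|Au_n-g\|$, and $u_n^{(j)}\to f_*^{(j)}$ for each $j$ because the groups are finite. For every finite set $I$ of groups it follows that
\begin{equation}\label{tail}
0\le\limsup_n\ \mu\sum_{j\notin I}w_j\|u_n^{(j)}\|
\le m-\|Af_*-g\|-\mu\sum_{j\in I}w_j\|f_*^{(j)}\| .
\end{equation}
As $I$ is arbitrary, $\Phi^{\rm G}_\mu(f_*)\le m$, so $f_*$ is a minimiser. The right-hand side of \eqref{tail} therefore equals $\mu\sum_{j\notin I}w_j\|f_*^{(j)}\|$, and the triangle inequality gives
\[
\limsup_n\,w\|u_n-f_*\|\le\limsup_nP(u_n-f_*)\le2\sum_{j\notin I}w_j\|f_*^{(j)}\| .
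\]
The last sum is arbitrarily small for suitable $I$, so $u_n\to f_*$ in norm. We have found a limit point $f_*$ with $\Phi^{\rm G}_\mu(f_*)\le\Phi^{\rm G}_\mu(f_k)$ for all $k$. As in Step 2 of Theorem \ref{main}, the sequence \eqref{energy} then decreases to zero, and $f_k\to f_*$.
\end{proof}

\section{Concluding remarks}
\label{conclusion}

The delicate case for SQRT-ISTA is that of residuals tending to zero, where the iterates approach a nondifferentiable point of the data term which need not be a minimiser. The proof of Theorem \ref{main} needs no separate treatment of this case, for two reasons. The residual occurs in \eqref{key} as a factor and never as a denominator. Moreover, Step 2 only requires the limit point to cost no more than the iterates, which is automatic.

The hypotheses cannot simply be removed. An example in \cite[Section 4]{BDL} shows that a limit with zero residual may fail to be a minimiser; by Theorem \ref{hilbert}, this can only happen when the residuals are summable. The bound on the stepsize is sharp as well. If $A$ is the identity on $\mathbb R^2$, $g=(1,1)$, $\mu=1/2$ and $\tau=2$, then \eqref{iter} maps $(0,1)$ to $(1,0)$ and $(1,0)$ to $(0,1)$.

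Finally, the KL argument of \cite{BDL} shows along the way that $\sum_k\|f_{k+1}-f_k\|<\infty$ in finite dimension. This property is not part of the theorem, and our argument gives it only when $\sum_k\sigma_k<\infty$. On the other hand, our argument extends to the Hilbert space setting in which the algorithm was formulated, and gives SQRT-ISTA the norm convergence known for ISTA since \cite{DDD}.

\end{document}
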